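# A SHORT PROOF OF THE CONVERGENCE OF BLOCK-ITERATIVE SURROGATE BREGMAN PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Borwein, and Combettes proved that their parallel block-iterative Bregman projection algorithm in reflexive Banach spaces converges weakly when it is focusing and certain feasibility, boundedness, regularity, and control conditions hold. The convergence is strong if, in addition, the algorithm is demicompactly regular and the limit is interior to the domain of the underlying Legendre function. A short proof of this theorem is given, with the same hypotheses and conclusions, from textbook convex analysis. It needs no calculus of $\mathfrak B$-class operators, no proximal theory, and no conjugate functions. The estimate that keeps the iterates bounded also shows that they exist. As a complement, the interiority assumption on the limit is shown to be redundant.

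**Key words.** Banach space, block-iterative method, Bregman distance, Bregman projection, convex feasibility problem, Legendre function

**AMS subject classifications.** 90C25, 90C48, 47H05

## 1. Introduction.

Let $f$ be a convex function on a Banach space $\mathcal X$ which is Gâteaux-differentiable on $U=\operatorname{int}\operatorname{dom}f$. Its *Bregman distance* is

$$D(y,x)=\begin{cases}f(y)-f(x)-\langle y-x,\nabla f(x)\rangle&\text{if }x\in U,\\+\infty&\text{otherwise.}\end{cases}\tag{1.1}$$

In 1967, Bregman [5] found common points of convex sets by projecting cyclically with respect to $D$. In Hilbert spaces, a separate line of work led from Pierra's extrapolated parallel projections [12] to methods that process a variable block of constraints at each step; see [1, 7], and [8] for a stochastic version. Bauschke, Borwein, and Combettes joined the two lines in [4]. Their main result, [4, Thm. 5.7], concerns an algorithm that merges a block of constraints into one half-space and takes the Bregman projection onto it.

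The proof in [4] rests on an extensive theory. Projections are obtained as special proximal operators, and their existence comes from the duality theory of Legendre functions [3]. Each iteration is then identified with an operator in a class $\mathfrak B$, whose fixed point set is computed so that an abstract convergence theorem applies. Later work on Bregman iterations [6, 9, 11] also draws on [3, 4], and we know of no other proof of the theorem in its full generality.

The purpose of this note is to prove the theorem directly. Three observations make this possible.

- The Pythagorean inequality confines the next iterate to a bounded set known in advance. One may therefore minimize over a large ball, where weak compactness suffices, and check afterwards that the ball constraint is inactive. This replaces the coercivity and duality arguments.
- All that is needed from the operators is that certain closed half-spaces contain the solution set. Such an inclusion survives closure and averaging. This replaces the study of fixed point sets and of combinations of operators.
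- The inequality defining the merged half-space, evaluated at the next iterate, already bounds the residuals. No distance formula is needed, nor any description of when the half-space degenerates.

Truncation to a ball is a classical device for variational inequalities [10]. Half-space inclusions underlie the definition of $\mathfrak B$ in [4], and they are the hypothesis of the best approximation result [9, Prop. 2.5], whose proof converts them back into operators. The general outline (monotonicity, vanishing residuals, cluster points) is that of [1, 4, 7]. Remark 3.6 specifies what is retained from [4].

**Guide to the paper.** Section 2 contains the setting and the one lemma we need. The algorithm, the theorem, and its proof are in section 3. Section 4, on which the proof does not depend, weakens two of the hypotheses.

## 2. Assumptions, notation, and basic facts.

**2.1. Standing assumptions.** The space $\mathcal X$ is a reflexive real Banach space. The function $f\colon\mathcal X\to\,]-\infty,+\infty]$ is lower semicontinuous, convex, and Gâteaux-differentiable on $U=\operatorname{int}\operatorname{dom}f\ne\varnothing$. It is also *Legendre* [3]: $\partial f$ is single-valued and locally bounded on its domain, $(\partial f)^{-1}$ is locally bounded on its domain, and $f$ is strictly convex on the convex subsets of $\operatorname{dom}\partial f$.

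**2.2. Notation.** We write $\rightharpoonup$ for weak and $\to$ for strong convergence. For $x$ and $u$ in $U$, let

$$H(x,u)=\{y\in\mathcal X\mid\langle y-u,\nabla f(u)-\nabla f(x)\rangle\ge0\}.\tag{2.1}$$

The fixed point set of $T\colon\mathcal X\to2^{\mathcal X}$ is $\operatorname{Fix}T=\{x\mid x\in Tx\}$. The operator $T$ belongs to $\mathfrak B$ if $\operatorname{ran}T\subset\operatorname{dom}T=U$ and $\operatorname{Fix}T\subset H(x,u)$ whenever $u\in Tx$. If $D(\cdot,x)$ has a unique minimizer over a set $K$, that point is the *$D$-projection* $P_Kx$.

**2.3. Basic facts.** The following textbook statements (see, e.g., [13]) are the only results used without proof.

FACT 2.1.

(i) *Bounded sequences in $\mathcal X$ have weakly convergent subsequences, and closed convex sets are weakly closed. A lower semicontinuous convex function attains its infimum over a nonempty bounded closed convex set.*

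(ii) *If $p\in U$ and $y\in\overline{\operatorname{dom}}f$, then $]y,p]\subset U$. If $w\in\operatorname{dom}f\smallsetminus U$, there is a nonzero $v^*\in\mathcal X^*$ such that $\langle y-w,v^*\rangle\le0$ for all $y\in\operatorname{dom}f$.*

(iii) *On $U$, the function $f$ is locally Lipschitz and $\partial f=\{\nabla f\}$.*

(iv) *Let $w$ minimize a proper convex function $\varphi$ over a convex set $K$, and let $\varphi$ be finite and continuous at some point of $K$. Then some $w^*\in\partial\varphi(w)$ satisfies $\langle y-w,w^*\rangle\ge0$ for all $y\in K$.*

At a point outside $U$, adding the functional $v^*$ of (ii) to a subgradient would give a second subgradient. Hence

$$\operatorname{dom}\partial f=U.\tag{2.2}$$

Moreover, $D(y,w)>0$ if $w\in U$ and $y\ne w$. Otherwise the nonnegative convex function $D(\cdot,w)$ would vanish on $[w,y]$, contrary to the strict convexity of $f$ on $U$.

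For $x,u\in U$ and $y\in\operatorname{dom}f$, expanding (1.1) gives

$$D(y,x)=D(y,u)+D(u,x)+\langle y-u,\nabla f(u)-\nabla f(x)\rangle .$$

This yields the Pythagorean inequality

$$y\in H(x,u)\cap\operatorname{dom}f\quad\Rightarrow\quad D(y,u)+D(u,x)\le D(y,x)\tag{2.3}$$

and, for $y=x$,

$$\langle u-x,\nabla f(u)-\nabla f(x)\rangle\ge D(u,x)\ge0.\tag{2.4}$$

In particular, $\nabla f$ is injective on $U$.

**2.4. $D$-projections.** The conclusion of the next lemma is known without the boundedness hypothesis [3, Cor. 7.9], [4, Cor. 3.35]. That hypothesis is available in the convergence theorem, however, and it permits an elementary proof.

LEMMA 2.2. *Let $x\in U$ and let $K$ be a closed convex set that meets $U$. Suppose that $L=\{v\mid D(z,v)\le D(z,x)\}$ is bounded for some $z\in K\cap\operatorname{dom}f$. Then $w=P_Kx$ exists, $w\in U$, and $K\subset H(x,w)$.*

*Proof.* Take a closed ball $B$ whose interior contains $L$, $z$, and a point of $K\cap U$. Let $w$ minimize $D(\cdot,x)$ over $K\cap B$. By Fact 2.1(iv), some $w^*\in\partial f(w)$ satisfies $\langle y-w,w^*-\nabla f(x)\rangle\ge0$ for all $y\in K\cap B$. By (2.2), this means that $w\in U$ and $K\cap B\subset H(x,w)$.

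Now (2.3) with $y=z$ gives $w\in L\subset\operatorname{int}B$. Thus, for every $y\in K$ and small $t>0$, the point $w+t(y-w)$ lies in $K\cap B\subset H(x,w)$, whence $y\in H(x,w)$. Finally, (2.3) gives $D(y,x)\ge D(y,w)+D(w,x)>D(w,x)$ for every $y\in K\cap\operatorname{dom}f$ other than $w$. ∎

## 3. The block-iterative algorithm.

**3.1. Objective.** Let $(S_i)_{i\in I}$ be a countable family of closed convex subsets of $\mathcal X$ such that $U\cap\bigcap_{i\in I}S_i\neq\varnothing$. The problem is to find a point in

$$S=\overline{\operatorname{dom}}f\cap\bigcap_{i\in I}S_i.\tag{3.1}$$

By convexity and Fact 2.1(ii), $S\cap U$ is dense in $S$.

**3.2. Algorithm.**

ALGORITHM 3.1 ([4, Algorithm 5.1]). *Fix $x_0\in U$. Given $x_n$, choose*

① *a nonempty finite block $I_n\subset I$;*

② *for each $i\in I_n$, an operator $T_{i,n}\in\mathfrak B$ with $S_i\cap U\subset\operatorname{Fix}T_{i,n}$ and a point $u_{i,n}\in T_{i,n}x_n$;*

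③ *weights $(\omega_{i,n})_{i\in I_n}$ in $[0,1]$ with sum $1$, and $\lambda_n\in\,]0,1]$.*

*Write $g_{i,n}=\nabla f(u_{i,n})-\nabla f(x_n)$ and $\sigma_{i,n}=\langle u_{i,n}-x_n,g_{i,n}\rangle$. The next iterate is $x_{n+1}=P_{H_n}x_n$, where*

$$H_n=\Big\{y\in\mathcal X\ \Big|\ \sum_{i\in I_n}\omega_{i,n}\langle y-x_n,g_{i,n}\rangle\ge\lambda_n\sum_{i\in I_n}\omega_{i,n}\sigma_{i,n}\Big\}.\tag{3.2}$$

In [4], the same set is written $\{y\mid\langle y,x_n^*\rangle\le\eta_n\}$, with $x_n^*=-\sum_i\omega_{i,n}g_{i,n}$ and $\eta_n=\langle x_n,x_n^*\rangle-\lambda_n\sum_i\omega_{i,n}\sigma_{i,n}$. A sequence generated by the algorithm is an *orbit*, and its subsequences are *suborbits*.

**3.3. Convergence.** We first recall the hypotheses.

DEFINITION 3.2 ([4, Def. 5.2]). *Given $i\in I$, consider the bounded suborbits $(x_{k_n})_{n\in\mathbb N}$ such that*

$$(\forall n\in\mathbb N)\ \ i\in I_{k_n}\qquad\text{and}\qquad u_{i,k_n}-x_{k_n}\to0.\tag{3.3}$$

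*The algorithm is* focusing *if, for every $i\in I$, each such suborbit that converges weakly has its limit in $S_i$. It is* demicompactly regular *if, for some $i\in I$, each such suborbit has a strong cluster point.*

CONDITION 3.3.

(i) *There is $z\in S\cap\operatorname{dom}f$ such that $C=\{v\mid D(z,v)\le D(z,x_0)\}$ is bounded.*

(ii) *If $(u_n)$ and $(v_n)$ are bounded sequences in $U$ and $D(u_n,v_n)\to0$, then $u_n-v_n\to0$.*

(iii) *If $(u_n)$ and $(v_n)$ lie in $C$ and $u_n\ne v_n$ for all $n$, then*

$$\frac{\langle u_n-v_n,\nabla f(u_n)-\nabla f(v_n)\rangle}{\|\nabla f(u_n)-\nabla f(v_n)\|}\to0\quad\Rightarrow\quad\nabla f(u_n)-\nabla f(v_n)\to0.$$

(iv) *If $(v_n)$ is a bounded sequence in $U$ and $(D(y,v_n))$ is nonincreasing for every $y\in S\cap\operatorname{dom}f$, then $(v_n)$ has at most one weak cluster point in $S$.*

CONDITION 3.4. *There are $\delta_1,\delta_2\in\,]0,1[$ and positive integers $(M_i)_{i\in I}$ such that, for every $n\in\mathbb N$,*

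(i) *some $j_n\in I_n$ satisfies $\|g_{j_n,n}\|=\max_{i\in I_n}\|g_{i,n}\|$ and $\omega_{j_n,n}\ge\delta_1$;*

(ii) *$\lambda_n\ge\delta_2$;*

(iii) *every $i\in I$ belongs to $I_n\cup\dots\cup I_{n+M_i-1}$.*

The four items of Condition 3.3 are, in order, Conditions 5.3(i), 4.4, 5.3(ii), and 4.3 of [4]. Condition 3.4 is Condition 5.4 there. Note that $C\subset U$ by (1.1).

THEOREM 3.5 ([4, Thm. 5.7]). *Under Conditions 3.3 and 3.4, Algorithm 3.1 is well defined and, along any orbit $(x_n)_{n\in\mathbb N}$, all the points $x_n$ and $u_{i,n}$ lie in $C$. If the algorithm is also focusing, then*

(i) *$(x_n)_{n\in\mathbb N}$ converges weakly to some $x\in S$;*

(ii) *the convergence is strong if the algorithm is demicompactly regular and $x\in U$.*

*Proof. Step 1: existence and monotonicity.* Clearly $x_0\in C$. Suppose that $x_n\in C$. For $i\in I_n$, we have $u_{i,n}\in U$ and $S\cap U\subset\operatorname{Fix}T_{i,n}\subset H(x_n,u_{i,n})$. Taking closures,

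$$S\subset H(x_n,u_{i,n})=\{y\mid\langle y-x_n,g_{i,n}\rangle\ge\sigma_{i,n}\}.$$

Since $\sigma_{i,n}\ge0$ by (2.4) and $\lambda_n\le1$, averaging these inequalities gives $S\subset H_n$. Lemma 2.2 therefore applies to $x_n$ and $H_n$, with $L\subset C$. It shows that $x_{n+1}$ exists in $U$ and that $S\subset H(x_n,x_{n+1})$. By (2.3), if $v$ is $x_{n+1}$ or one of the points $u_{i,n}$, then

$$(\forall y\in S\cap\operatorname{dom}f)\quad D(y,v)+D(v,x_n)\le D(y,x_n).\tag{3.4}$$

Taking $y=z$ gives $v\in C$ and completes the induction.

*Step 2: the residuals vanish.* By (3.4), $\sum_nD(x_{n+1},x_n)\le D(z,x_0)<+\infty$. Hence Condition 3.3(ii) yields

$$x_{n+1}-x_n\to0.\tag{3.5}$$

Put $\rho_n=\|g_{j_n,n}\|=\max_{i\in I_n}\|g_{i,n}\|$. Since $x_{n+1}\in H_n$,

$$\delta_1\delta_2\,\sigma_{j_n,n}\le\lambda_n\sum_{i\in I_n}\omega_{i,n}\sigma_{i,n}\le\sum_{i\in I_n}\omega_{i,n}\langle x_{n+1}-x_n,g_{i,n}\rangle\le\rho_n\|x_{n+1}-x_n\|.\tag{3.6}$$

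If $\rho_n$ stayed bounded away from $0$ along a subsequence, then along it $u_{j_n,n}\ne x_n$ and $\sigma_{j_n,n}/\rho_n\to0$, contrary to Condition 3.3(iii). Thus $\rho_n\to0$. By (2.4), $D(u_{i,n},x_n)\le\sigma_{i,n}\le\rho_n\operatorname{diam}C$ for $i\in I_n$. Condition 3.3(ii) now gives, for every $i\in I$,

$$u_{i,n}-x_n\to0\quad\text{along the infinite set }\{n\mid i\in I_n\}.\tag{3.7}$$

*Step 3: weak convergence.* Suppose that $x_{k_n}\rightharpoonup x$, so that $x\in\overline{\operatorname{dom}}f$, and fix $i\in I$. By Condition 3.4(iii), some $l\in\{0,\dots,M_i-1\}$ satisfies $i\in I_{k_n+l}$ for infinitely many $n$. By (3.5), $x_{k_n+l}\rightharpoonup x$. Hence (3.7) and the focusing property give $x\in S_i$.

All weak subsequential limits of the bounded sequence $(x_n)$ therefore lie in $S$. They coincide by (3.4) and Condition 3.3(iv), and (i) follows from Fact 2.1(i).

*Step 4: strong convergence.* By (3.7) and demicompact regularity, a subsequence $(x_{k_n})$ converges strongly, necessarily to $x$. Since $x\in U$, the function $f$ is $\kappa$-Lipschitz near $x$ for some $\kappa$, so $D(x,x_{k_n})\le2\kappa\|x-x_{k_n}\|$ for large $n$. The sequence $(D(x,x_n))$ is nonincreasing by (3.4), and thus it tends to $0$. Condition 3.3(ii) gives $x_n\to x$. ∎

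*Remark* 3.6. The two proofs compare as follows. Numbers in the middle column refer to [4].

| Task | In [4] | Here |
|---|---|---|
| Existence and characterization of $x_{n+1}$ | Corollaries 3.25 and 3.35, through Theorem 3.18, Propositions 3.5, 3.8, and 3.21–3.23, the Moreau–Rockafellar coercivity theorem, and Legendre duality | Lemma 2.2 |
| Monotonicity with respect to $S$, boundary points included | Lemma 3.2 and Propositions 3.3, 3.39, and 4.13 | Step 1 |
| Residual estimate | The two cases of (5.25), Proposition 3.39(ii), and the formula for the distance to a hyperplane | Inequality (3.6) |
| Passage to the limit | Theorems 4.11 and 4.14 and the subsequence construction (5.31)–(5.32) | Steps 3 and 4 |

Step 2 is the part closest to [4]. Inequality (3.6) is a denominator-free form of [4, (5.21) and (5.28)], and the bound by $\rho_n\operatorname{diam}C$ is [4, (5.29)]. Step 4 follows [4, Thm. 4.11(ii)], with a Lipschitz bound in place of a result from [3].

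## 4. Weakening the hypotheses.

Inequality (3.4) also forces the gradients along the orbit to be bounded. For the iterates, a bound of this kind is obtained by conjugacy in the proof of [11, Prop. 2.12]. We derive it directly and draw two consequences. In Euclidean spaces, the first also follows from [2, Thm. 3.8(ii)].

PROPOSITION 4.1.

(i) *In Theorem 3.5(ii), the assumption $x\in U$ follows from the other assumptions.*

(ii) *If $\omega_{i,n}\ge\delta_1$ for all $n\in\mathbb N$ and all $i\in I_n$, then Theorem 3.5 holds without Condition 3.3(iii).*

*Proof.* Fix $p\in S\cap U$, and choose $r>0$ such that $f(p+h)\le f(p)+1$ whenever $\|h\|\le r$. Let $v$ be any of the points $x_n$ or $u_{i,n}$. Step 1, which does not use Condition 3.3(iii), gives $D(p,v)\le D(p,x_0)$. Hence, for $\|h\|\le r$,

$$\langle h,\nabla f(v)\rangle=D(p,v)-D(p+h,v)+f(p+h)-f(p)\le D(p,x_0)+1.$$

All these gradients therefore have norm at most $(D(p,x_0)+1)/r$.

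(i) The first sentence of Step 4 provides $x_{k_n}\to x$ without using $x\in U$. Since $\mathcal X^*$ is reflexive, we may assume that $\nabla f(x_{k_n})\rightharpoonup x^*$. For each $y\in\mathcal X$, take the lower limit in

$$f(y)\ge f(x_{k_n})+\langle y-x_{k_n},\nabla f(x_{k_n})\rangle$$

to obtain $f(y)\ge f(x)+\langle y-x,x^*\rangle$. Thus $x^*\in\partial f(x)$, and $x\in U$ by (2.2).

(ii) Inequality (3.6) now holds with $\sigma_{i,n}$ in place of $\sigma_{j_n,n}$ for every $i\in I_n$, and $(\rho_n)$ is bounded. By (3.5), $\max_{i\in I_n}\sigma_{i,n}\to0$. Then (2.4) and Condition 3.3(ii) yield (3.7), which is all that Condition 3.3(iii) was used for. ∎
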